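# Action networks closed under policy improvement: a local classification for analytic discrete-time nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine when an action network that is affine in its weights can carry out policy iteration exactly near an equilibrium of a deterministic nonlinear system. The system, the utility function and the features are analytic, there are $n\geqslant2$ states, and the utility has a positive definite Hessian. The linearization is controllable, with $m$ independent inputs and a nonsingular optimal closed loop, and the network can realize every linear gain at the equilibrium. Nothing is assumed about the critic. A one-parameter family of "logarithmic regulators" is constructed, in which the improvement of every stabilizing linear law is again linear. The parameter value zero gives the linear quadratic regulator, and no other member is equivalent to a linear quadratic problem. It is then proven that this family is complete. If one improvement step stays in the network for a set of admissible weights of positive measure, then the problem is a logarithmic regulator up to coordinates, feedback and a telescoping cost. Moreover, the network is exactly the $mn$-dimensional family of its linear laws. As an application, a standard pendulum benchmark admits no such network of any size.

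**Keywords** adaptive dynamic programming, Q-learning, policy iteration, closure under policy improvement, neural networks, feedback equivalence, optimal control

## 1 Introduction

Adaptive dynamic programming computes optimal control laws by alternately training a critic network and an action network. For linear systems with quadratic utility (LQ problems), this procedure can be made exact. Hewer [1] showed that policy iteration takes stabilizing linear laws to stabilizing linear laws and converges to the optimum. Bradtke et al. [2] carried out the same iteration on Q functions, without a model. For discrete-time nonlinear systems, policy iteration was analyzed in [3], and its Q-learning form was developed by Wei and Liu [4]. Convergence, feasibility and stability were studied further in [5,6]. These results concern the exact iterates. To pass to an implementation, Ref. [4] fixes the hidden layers of both networks. Its Theorem 4 then assumes that the iterative Q function and the iterative control law are expressed exactly by suitable output weights.

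When the initial law is arbitrary, this assumption asks the action network to be *closed under policy improvement*. The same property is central to policy gradient theory. Bhandari and Russo [7] showed that closure, together with a condition on the one-step problem, excludes suboptimal stationary points. Their examples include finite decision processes, optimal stopping and LQ control. A different closure property, imposed on the critic, is used for deterministic systems in [8,9], where LQ control is again the standard smooth example. Nonlinear problems with a known optimal law can be produced by converse optimality [10]. That method prescribes one law, whereas closure concerns the improvement of a whole family of laws. To our knowledge, it has not been determined which nonlinear problems possess a closed action network, or whether LQ problems are the only ones.

In this paper, both questions are answered locally, for analytic problems with at least two states and a nondegenerate controllable linearization, and for networks that are affine in their weights and realize every gain. First, for a positive definite quadratic form $q$, the problems

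$$z_{k+1}=\frac{Az_k+Bw_k}{\sqrt{1+\kappa q(z_k,w_k)}},\qquad U=\frac1\kappa\log\bigl(1+\kappa q(z_k,w_k)\bigr)$$

are shown to have a closed family of linear laws, although for $\kappa\neq0$ they are not LQ problems in any coordinates. Second, our main result, Theorem 2, shows that there are no other examples up to equivalence. The hypothesis restricts only the minimizers of the Q functions, which may themselves span an infinite-dimensional space. Next, the consequences for the two networks are derived, including an exact model-free implementation for the new family. Finally, the two examples of [4] are examined.

Comparing problems degree by degree follows the power series and normal form methods of [11,12]. The resulting equations are solved here by expanding them at two kinds of gains, namely gains about to lose stability and gains close to the optimum.

## 2 Problem formulation

Consider the system and performance index

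$$x_{k+1}=F(x_k,u_k),\qquad J=\sum_{k=0}^{\infty}U(x_k,u_k),\tag{1}$$

where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. Unless stated otherwise, functions are real analytic germs at the origin. We write $P[x]=x^{\mathrm T}Px$, and $O(j)$ denotes terms of total degree at least $j$. A *form* is a homogeneous polynomial. A matrix is *stable* if its spectral radius is less than one. For a stable matrix $A$, the map $h\mapsto h-h\circ A$ is invertible on forms of each positive degree. This fact is used throughout.

**Assumption 1.** We have $n\geqslant 2$, $F=Ax+Bu+O(2)$ and $U=q+O(3)$, where $q(x,u)=R_0[x]+2x^{\mathrm T}Su+R[u]$ is positive definite. The pair $(A,B)$ is controllable, $B$ has rank $m$, and $A-BR^{-1}S^{\mathrm T}$ is nonsingular.

The *gain* of a control law $v$ with $v(0)=0$ is $K=Dv(0)$. The law is called *admissible* if $A+BK$ is stable. Its cost $V^v$ is then analytic, since the series in (1) converges uniformly on a complex neighborhood of the origin. Policy evaluation and improvement are

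$$Q^v(x,u)=U(x,u)+V^v(F(x,u)),\qquad v^+(x)=\arg\min_uQ^v(x,u).\tag{2}$$

The minimum is taken near $u=0$, so $v^+$ is the analytic solution of $\nabla_uQ^v=0$. For globally defined problems with a utility such as $|x|^2+|u|^2$, the bound $Q^v\geqslant U$ shows that $v^+(x)$ is also the global minimizer for small $x$. The algorithm of [4] is $v_{i+1}=v_i^+$.

If $v$ has gain $K$, then $V^v=P_K[x]+O(3)$ and $v^+$ has gain $K^+$, where

$$P_K[x]=q(x,Kx)+P_K[(A+BK)x],\qquad K^+x=\arg\min_u\{q(x,u)+P_K[Ax+Bu]\}.\tag{3}$$

By Hewer's theorem [1], the iterates of $K\mapsto K^+$ remain stabilizing, the matrices $P_K$ decrease, and the gains converge to the optimal LQ gain $K^*$. Put

$$P^*=P_{K^*},\quad R_*=R+B^{\mathrm T}P^*B,\quad A_*=A+BK^*,\quad B_*=BR_*^{-1/2}.$$

Since $A_*=(I+BR^{-1}B^{\mathrm T}P^*)^{-1}(A-BR^{-1}S^{\mathrm T})$, the last condition of Assumption 1 says that $A_*$ is nonsingular.

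**Definition 1.** An *action network* is a family $\mathcal A=\{\sigma_0+\sum_{j=1}^{\tau}W_j\sigma_j: W\in\mathbb R^\tau\}$, where the $\sigma_j$ are $\mathbb R^m$-valued analytic functions of $x$ vanishing at $0$. It is *full* if every $m\times n$ matrix is the gain of one of its members. It is *closed* if $v^+\in\mathcal A$ for every admissible $v\in\mathcal A$.

Fullness is natural in model-free control, where the optimal gain is not known in advance.

**Definition 2.** Problems $(F,U)$ and $(\tilde F,\tilde U)$ are *equivalent* if there are a local analytic change of variables $z=\psi(x)$, $w=\alpha(x)+\beta(x)u$ fixing the origin, and a function $g$ with $g(0)=0$, such that

$$\psi(F(x,u))=\tilde F(z,w),\qquad U(x,u)=\tilde U(z,w)+g(x)-g(F(x,u)).$$

The function $g$ is a shaping potential in the sense of [13]. It adds $g(x)$ to every Q function, so equivalence commutes with policy improvement.

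## 3 Closed action networks for discrete-time nonlinear systems

This section first constructs the examples. Any closed network is then reduced to the family of linear laws, and the problems for which that family is closed are determined.

### 3.1 Derivation of the logarithmic regulators

For $\kappa\in\mathbb R$, let $\Lambda(s)=\kappa^{-1}\log(1+\kappa s)$, with $\Lambda(s)=s$ when $\kappa=0$. The *logarithmic regulator* with data $(A,B,q,\kappa)$ is

$$z_{k+1}=\frac{Az_k+Bw_k}{\sqrt{1+\kappa q(z_k,w_k)}},\qquad U(z,w)=\Lambda(q(z,w)).\tag{4}$$

**Theorem 1.** Let $(A,B,q)$ satisfy Assumption 1.

(i) For every stabilizing $K$, the law $w=Kz$ in (4) has cost $\Lambda(P_K[z])$, Q function $\Lambda(q(z,w)+P_K[Az+Bw])$, and improvement $w=K^+z$.

(ii) If $\kappa\geqslant0$, these formulas hold globally. Starting from a stabilizing linear law, every iterate is globally exponentially stabilizing, and the Q functions decrease to the optimal one.

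(iii) By a transformation that preserves the family of linear laws, (4) is equivalent to

$$F_\kappa(x,u)=\frac{A_*x+B_*u}{\sqrt{1+\kappa|u|^2}},\qquad U_\kappa(x,u)=\Lambda(|u|^2).\tag{5}$$

(iv) If $\kappa\ne0$, then (4) is not equivalent to an LQ problem, even if the new input may depend nonlinearly on the old one.

*Proof.* (i) Put $y=Az+Bw$. For every symmetric $P$, near the origin,

$$\Lambda(q)+\Lambda\Bigl(\frac{P[y]}{1+\kappa q}\Bigr)=\Lambda(q+P[y]).\tag{6}$$

By (3), $\Lambda(P_K[z])$ therefore solves the evaluation equation for $w=Kz$. Identity (6) gives the Q function, and its minimizer is $K^+z$ because $\Lambda$ is increasing.

(ii) Along any trajectory, define $r_0=1$, $r_{k+1}=r_k\sqrt{1+\kappa q(z_k,w_k)}$ and $(\bar z_k,\bar w_k)=r_k(z_k,w_k)$. Then

$$\bar z_{k+1}=A\bar z_k+B\bar w_k,\qquad r_{k+1}^2=r_k^2+\kappa q(\bar z_k,\bar w_k),\qquad J=\Lambda\Bigl(\sum_kq(\bar z_k,\bar w_k)\Bigr).$$

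For $\kappa\geqslant0$, this is a bijection onto the trajectories of the LQ problem. It preserves linear laws, and $r_k\geqslant1$. The claims follow from Hewer's theorem.

(iii) Let $q^*=q+P^*[y]-P^*[z]=R_*[w-K^*z]$ and $(\hat z,\hat w)=(z,w)/\sqrt{1+\kappa P^*[z]}$. The successor of $\hat z$ is

$$\frac{y}{\sqrt{1+\kappa q+\kappa P^*[y]}}=\frac{A\hat z+B\hat w}{\sqrt{1+\kappa q^*(\hat z,\hat w)}}.$$

With the potential $\Lambda(P^*[z])$, the utility becomes $\Lambda(q+P^*[y])-\Lambda(P^*[z])=\Lambda(q^*(\hat z,\hat w))$. Now take $x=\hat z$ and $u=R_*^{1/2}(\hat w-K^*\hat z)$.

(iv) An equivalence preserves $Q^*-V^*$, where $V^*$ is the least cost of an admissible law and $Q^*$ is the corresponding Q function. Suppose that (5) is equivalent to an LQ problem. After completing the square in the latter, we obtain

$$\psi(F_\kappa(x,u))=\tilde A\psi(x)+\tilde Bw(x,u),\qquad |w(x,u)|^2=\Lambda(|u|^2),$$

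with $\tilde B$ of rank $m$. Setting $u=0$ gives $\psi(A_*x)=\tilde A\psi(x)$, so $\tilde A$ is similar to $A_*$. The part of $\psi$ of degree $j$ satisfies $\psi_j=\tilde A^{-k}\psi_j\circ A_*^k$. For large $j$, the right side tends to zero as $k\to\infty$. Hence $\psi$ is a polynomial, and $w(0,u)$ is algebraic. This is impossible, since $\log(1+\kappa|u|^2)$ is not algebraic. ∎

Applying an increasing function to a total quadratic cost is an old device, as in the exponential criterion of [14]. In (4), the accumulated cost is absorbed into the state. The problem thus remains stationary and additive, with no extra state variable.

### 3.2 Properties of closed action networks

The first lemma uses the standard construction of sliding surfaces [15]. Call an $m\times n$ matrix $C$ *minimum phase* if $CB$ is nonsingular and $\bar A=A-B(CB)^{-1}CA$ is stable.

**Lemma 1.** Let $(A,B)$ be controllable, with $B$ of rank $m$. The minimum phase matrices form a nonempty open set. Let $C$ be one of them, and let a polynomial $h$ satisfy $h(0)=0$, $B^{\mathrm T}\nabla h\equiv0$, and $h(Ax)=h(x)$ for $x\in\ker C$. Then $h=0$.

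*Proof.* Openness is clear. If $m=n$, any nonsingular $C$ is minimum phase. Otherwise, take coordinates with $B=[0\ \ I]^{\mathrm T}$ and partition $A$ accordingly. The pair $(A_{11},A_{12})$ is controllable by the Hautus test. Choose $C=[-C_1\ \ I]$ with $A_{11}+A_{12}C_1$ stable.

The polynomial $h$ is constant along $\operatorname{im}B$, so $h(\bar Ax)=h(x)$ on $\ker C$. Since $\bar A$ is stable and maps into $\ker C$, $h$ vanishes there. Finally, $\mathbb R^n=\ker C\oplus\operatorname{im}B$. ∎

**Lemma 2.** Let Assumption 1 hold and let $\mathcal A$ be full. Suppose that $v^+\in\mathcal A$ for a set of admissible weights of positive Lebesgue measure. Then $\mathcal A$ is closed. Moreover, an equivalence takes $\mathcal A$ to the family of linear laws and the problem to the form

$$F=A_*x+B_*u+O(2),\qquad U=|u|^2+O(|u|^3).\tag{7}$$

*Proof.* We proceed in five steps.

(1) *Show that $\mathcal A$ is closed.*

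The Taylor coefficients of $V^v$ and $v^+$ are found recursively by inverting $h\mapsto h-h\circ(A+BK)$ and $R+B^{\mathrm T}P_KB$. They are therefore rational functions of the weights, without poles at admissible weights. Members of $\mathcal A$ are determined by a jet of some fixed order. Hence membership in $\mathcal A$ is a countable set of affine equations, each involving finitely many Taylor coefficients. For $v^+$, these are rational equations in the weights. They hold on a set of positive measure, so they hold identically. The same description shows that $\mathcal A$ contains the coefficientwise limits of its members.

(2) *Show that $\mathcal A$ contains a fixed point of policy improvement.*

Start from $v_0\in\mathcal A$ with gain $K^*$, so that $v_1-v_0=O(2)$. Suppose that $v_{i+1}-v_i=O(j)$. Along the trajectory of $v_{i+1}$,

$$V^{v_i}(x_0)-V^{v_{i+1}}(x_0)=\sum_k\bigl(Q^{v_i}(x_k,v_i(x_k))-Q^{v_i}(x_k,v_{i+1}(x_k))\bigr).$$

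This is $O(2j)$, because $v_{i+1}$ minimizes $Q^{v_i}$. Thus $v_{i+2}-v_{i+1}=O(2j-1)$. Nonzero differences of members of $\mathcal A$ have bounded order, so the iteration reaches a fixed point $u^*\in\mathcal A$.

Substitute $u^*(x)+R_*^{-1/2}u$ for $u$, and use the potential $V^{u^*}$. Then $\mathcal A$ becomes a linear space, $F$ has the form in (7), and $U=\Gamma(x)[u]+O(|u|^3)$ with $\Gamma(0)=I$. In the rest of this proof, $(A,B)$ denotes $(A_*,B_*)$.

(3) *Show that a member of $\mathcal A$ is determined by its gain.*

Otherwise, take a nonzero $a\in\mathcal A$ of maximal order $j\geqslant2$, with leading form $a_j$. Then

$$V^a=h+O(2j+1),\qquad h(x)=\sum_k|a_j(A^kx)|^2,\qquad a^+=-\tfrac12B^{\mathrm T}\nabla h(Ax)+O(2j).$$

Since $2j-1>j$, maximality gives $a^+=0$. As $A$ is nonsingular, $B^{\mathrm T}\nabla h\equiv0$. Hence $h(Ax+Bu)=h(Ax)\leqslant h(x)$. Every state is reachable from $0$, so $h\leqslant0$, a contradiction.

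We may now write $\mathcal A=\{v_K\}$, where $v_K$ has gain $K$ and is linear in $K$.

(4) *Show that $\Gamma[v_K]=\Gamma[v_{\Theta K}]$ for every orthogonal $m\times m$ matrix $\Theta$.*

Let $\varphi=F(\cdot,0)$. As $t\to0$, we have $V^{tv_K}=t^2E_K+O(t^3)$ and $(tv_K)^+=t^2a_K+O(t^3)$ coefficientwise, where

$$E_K-E_K\circ\varphi=\Gamma[v_K],\qquad a_K(x)=-\tfrac12\Gamma(x)^{-1}F_u(x,0)^{\mathrm T}\nabla E_K(\varphi(x)).$$

By step (1), $a_K\in\mathcal A$. Its gain is determined by the quadratic part $\sum_k|KA^kx|^2$ of $E_K$. Step (3) therefore gives $a_K=a_{\Theta K}$.

Let $K$ be minimum phase, and suppose that $\delta=E_K-E_{\Theta K}$ has a nonzero leading form $h$. The equality $a_K=a_{\Theta K}$ gives $B^{\mathrm T}\nabla h\equiv0$. The function $\delta-\delta\circ\varphi$ is nonpositive on $\{v_K=0\}$ and nonnegative on $\{v_{\Theta K}=0\}$. Both sets are manifolds tangent to $\ker K$, so $h=h\circ A$ on $\ker K$. This contradicts Lemma 1. The claimed identity thus holds for an open set of $K$. It is polynomial in $K$, so it holds for all $K$.

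(5) *Show that the laws $v_K$ can be made linear simultaneously.*

Define $\sigma(x)\in\mathbb R^n$ as follows: $c^{\mathrm T}\sigma$ is the first component of $v_K$ when $K$ has first row $c^{\mathrm T}$ and all other rows zero. Then $\sigma(x)=x+O(2)$.

Fix a small $x\ne0$. By step (4), the kernel of $K\mapsto v_K(x)$ is invariant under left multiplication by orthogonal matrices. These span all $m\times m$ matrices, so the kernel consists of the matrices whose rows lie in some subspace $Y$. Its codimension is $m\operatorname{codim}Y$, and is at most $m$. Also $Y\perp\sigma(x)\neq0$. Hence $Y=\sigma(x)^\perp$, and

$$v_K(x)=M(x)K\sigma(x)$$

for a unique matrix $M(x)$. The product of $M$ with each component of $\sigma$ is analytic. Since $n\geqslant2$ and these components are coordinates, $M$ is analytic, with $M(0)=I$.

Step (4) now gives $M^{\mathrm T}\Gamma M=\mu^2I$ for an analytic scalar $\mu$ with $\mu(0)=1$. The transformation $z=\mu\sigma$, $w=\mu M^{-1}u$ has the required properties. ∎

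### 3.3 Deformations that preserve the linear laws

In this subsection, $n\geqslant2$, $A$ is stable and nonsingular, $(A,B)$ is controllable, and $B$ has rank $m$. The matrices $P_K$ and $K^+$ are defined by (3) with $q=|u|^2$. An algebraic lemma is needed first.

**Lemma 3.** Suppose that $A$ is not a multiple of $I$. For a row vector $c$, put $L=cx$ and $G=\sum_k(cA^kx)^2$. Let $p\in\{1,2\}$, and let $\rho(c,x)$ be a form of degree $2p$ in $c$ and of positive degree in $x$. Suppose that

$$\rho(c,x)-\rho(c,Ax)=g_1(x)L^{2p}+g_2(x)G^p,\qquad B^{\mathrm T}\nabla_x\rho=\gamma(x)G^p,\tag{8}$$

where $g_1,g_2,\gamma$ are polynomial, and $g_1=0$ if $p=1$. Then $g_1=g_2=0$.

*Proof.* The identities extend to complex variables. Choose coordinates in which $A$ is lower triangular, with diagonal $\lambda_1,\dots,\lambda_n$, and one of the following holds:

(a) $(Ax)_2=\lambda_2x_2$, with $\lambda_1\ne\lambda_2$;

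(b) $(Ax)_2=\lambda x_2+x_1$, with $\lambda_1=\lambda_2=\lambda$.

By controllability, the complex range of $B$ contains a vector $b$ with $b_1=1$. Restrict $c$ to $cx=c_1x_1+c_2x_2$, and replace $(c_1,c_2)$ by the following variables $X$.

| Case | $X$ | $L$ | $TX$ | $\mathcal D$ |
|---|---|---|---|---|
| (a) | $(c_1x_1,\ c_2x_2)$ | $X_1+X_2$ | $(\lambda_1X_1,\ \lambda_2X_2)$ | $X_1\partial_{X_1}$ |
| (b) | $(cx,\ c_2x_1)$ | $X_1$ | $(\lambda X_1+X_2,\ \lambda X_2)$ | $X_2\partial_{X_1}$ |

Replacing $x$ by $Ax$ replaces $X$ by $TX$. Thus $G$ is a quadratic form in $X$ with $G\circ T=G-L^2$. The operator $\mathcal D$ commutes with composition by $T$, and the linear forms $L$ and $\mathcal DL$ are independent. Furthermore,

$$L\nmid G,\qquad\text{and}\qquad G,\ \mathcal DG,\ L^2\ \text{are linearly independent.}\tag{9}$$

To check (9) in case (a), note that $G=\sum_{i,j}X_iX_j/(1-\lambda_i\lambda_j)$. The value $G(1,-1)$ is a nonzero multiple of $(\lambda_1-\lambda_2)^2(1+\lambda_1\lambda_2)$. After rescaling the three monomials, the forms $G$, $\mathcal DG$ and $G-L^2$ have the independent coefficient vectors $(1,1,1)$, $(2,1,0)$ and $(\lambda_1^2,\lambda_1\lambda_2,\lambda_2^2)$.

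In case (b), with $s=1-\lambda^2$,

$$G=s^{-1}X_1^2+2\lambda s^{-2}X_1X_2+(1+\lambda^2)s^{-3}X_2^2.$$

The last coefficient is nonzero. The coefficients of $X_1X_2$ and $X_2^2$ in $G$ and $\mathcal DG$ have determinant $-2s^{-3}$. This proves (9).

Write $\rho=\sum_\alpha x^\alpha\rho_\alpha(X)$. The sum is finite, and only $\alpha_1$, and in case (a) also $\alpha_2$, can be negative. Suppose that the sum is nonzero, and let $\alpha$ be its lexicographically least exponent.

Each $(Ax)^\beta$ equals $\bigl(\prod_i\lambda_i^{\beta_i}\bigr)x^\beta$ plus lexicographically larger monomials. With $\theta=\prod_i\lambda_i^{\alpha_i}\ne0$, the coefficient of $x^\alpha$ in $\rho(c,A^kx)$ is therefore $\theta^k\rho_\alpha\circ T^k$. It tends to zero, because $A$ is stable, so $\rho_\alpha\neq\theta\rho_\alpha\circ T$. The first identity in (8) gives

$$0\ne\rho_\alpha-\theta\rho_\alpha\circ T=s_1L^{2p}+s_2G^p\tag{10}$$

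with constants $s_1,s_2$, where $s_1=0$ if $p=1$.

Next, express differentiation along $b$, at fixed $c$, in the variables $(x,X)$. In case (a), it is $\partial_{x_1}+x_1^{-1}\mathcal D$ plus terms that preserve the exponent of $x_1$. In case (b), it is $-x_2x_1^{-2}\mathcal D$ plus terms that lower that exponent by at most one. In the second identity of (8), take the coefficient of $x^\alpha/x_1$ in case (a), and of $x^\alpha x_2/x_1^2$ in case (b). In both cases,

$$(s_0+\mathcal D)\rho_\alpha=\gamma_0G^p$$

for constants $s_0,\gamma_0$. Applying $s_0+\mathcal D$ to (10) yields

$$\gamma_0\bigl(G^p-\theta(G-L^2)^p\bigr)=(s_0+\mathcal D)(s_1L^{2p}+s_2G^p).\tag{11}$$

If $p=1$, then (9) gives $s_2=0$.

If $p=2$, then (11) shows that $G$ divides $L^3\bigl((\gamma_0\theta+s_0s_1)L+4s_1\mathcal DL\bigr)$. By (9), the linear factor in parentheses vanishes, so $s_1=\gamma_0=0$. Then $s_2G(s_0G+2\mathcal DG)=0$, and $s_2=0$.

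Both cases contradict (10). Hence $\rho=0$ for the restricted $c$, and (8) and (9) give $g_1=g_2=0$. ∎

The next lemma identifies the only possible leading difference between two problems of the form (7) whose linear laws are closed.

**Lemma 4.** Let $\ell(x,u)=O(|u|^3)$ be a form of degree $d\geqslant3$, and let $f(x,u)$ be an $\mathbb R^n$-valued form of degree $d-1$. Write $y=Ax+Bu$ and $P=P_K$. For each stabilizing $K$, let $e_K$ be the form of degree $d$ defined by

$$e_K(x)-e_K(y)=\ell+2y^{\mathrm T}Pf\qquad\text{at }u=Kx.\tag{12}$$

Suppose that, for every such $K$,

$$B^{\mathrm T}\nabla e_K(y)+\nabla_u\ell+2B^{\mathrm T}Pf+2f_u^{\mathrm T}Py=0\qquad\text{at }u=K^+x.\tag{13}$$

Then $\ell=c_0|u|^4$ and $f=c_0|u|^2y$ for a constant $c_0$, which is zero unless $d=4$.

*Proof.* Steps (1)–(3) treat $m<n$. In that case, controllability implies that $A$ is not a multiple of $I$. Step (4) treats $m=n$.

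(1) *Show that $f$ is parallel to $y$.*

Let $C$ be minimum phase. Put $N=\ker C$, $\bar K=-(CB)^{-1}CA$, $\bar A=A+B\bar K$, and

$$K_\varepsilon=\bar K+(1-\varepsilon)(CB)^{-1}C,\qquad A_\varepsilon=A+BK_\varepsilon.$$

Then $A_\varepsilon=\bar A$ on $N$ and $CA_\varepsilon=(1-\varepsilon)C$. Hence $K_\varepsilon$ is stabilizing for small $\varepsilon>0$.

Write $x=\xi+T_\varepsilon s$, where $\xi\in N$, $s=Cx$, and $T_\varepsilon s$ lies in the eigenspace of $A_\varepsilon$ for $1-\varepsilon$. These coordinates are analytic in $\varepsilon$ near $0$, and $A_\varepsilon$ acts by $(\xi,s)\mapsto(\bar A\xi,(1-\varepsilon)s)$. The map $h\mapsto h-h\circ A_\varepsilon$ remains invertible at $\varepsilon=0$ on terms of positive degree in $\xi$. It multiplies forms of degree $j$ in $s$ alone by $1-(1-\varepsilon)^j$. Applying this first to (3) and then to (12) gives

$$P_{K_\varepsilon}=\varepsilon^{-1}C^{\mathrm T}\Pi C+\cdots,\qquad e_{K_\varepsilon}=\varepsilon^{-2}a(Cx)+\varepsilon^{-1}h(x)+\cdots,$$

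where $a$ and $h$ are forms of degree $d$, and the omitted terms are analytic at $\varepsilon=0$. Here $\Pi[s]=\frac12|K_0T_0s|^2$. This is positive definite, because $K_0T_0s=0$ implies $AT_0s=T_0s$, and $A$ is stable.

The coefficient of $\varepsilon^{-1}$ in (12) is

$$d\,a(Cx)+h(x)-h(A_0x)=2(Cx)^{\mathrm T}\Pi Cf(x,K_0x).\tag{14}$$

On $N$, this reads $h=h\circ\bar A$, so $h$ vanishes on $N$. Thus $\nabla h=2C^{\mathrm T}\Pi\eta$ on $N$ for some $\eta:N\to\mathbb R^m$. Differentiating (14) at points of $N$ and using $CA_0=C$, we get

$$\eta(x)-\eta(\bar Ax)=Cf(x,\bar Kx),\qquad x\in N.\tag{15}$$

The formula $K^+=-(I+B^{\mathrm T}PB)^{-1}B^{\mathrm T}PA$ gives $K_\varepsilon^+=\bar K+O(\varepsilon)$. In (13), therefore, $Cy=O(\varepsilon)$. Both $Py$ and $\varepsilon^{-2}\nabla a(Cy)$ are then bounded, the latter because $d\geqslant3$. Take the coefficient of $\varepsilon^{-1}$ in (13) and cancel $2(CB)^{\mathrm T}\Pi$:

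$$\eta(\bar Ax)+Cf(x,\bar Kx)=0,\qquad x\in\mathbb R^n.\tag{16}$$

Equations (15) and (16) give $\eta=0$. By (16), $Cf(x,u)=0$ whenever $Cy=0$.

Since $m<n$, there is a nonempty open set of $y$ for which the minimum phase matrices meet the linear space $\{C:Cy=0\}$. They meet it in a relatively open set, which spans it. Hence $f\wedge y=0$ on an open set, and therefore identically. The $n\geqslant2$ components of $y$ are independent linear forms, so $2f=\nu y$ for a scalar form $\nu$ of degree $d-2$.

(2) *Show that $\nu=O(|u|^2)$.*

The right side of (12) is now $\ell+\nu P[y]$, and (13) becomes

$$B^{\mathrm T}\nabla e_K(y)+\nabla_u\ell+P[y]\nabla_u\nu+2\nu B^{\mathrm T}Py=0\qquad\text{at }u=K^+x.\tag{17}$$

Let $\ell_j$ and $\nu_j$ denote the parts of degree $j$ in $u$. For a function $a$ of $x$, write $\tilde a=a\circ A^{-1}$. Replace $K$ by $tK$, and put $G(x)=\sum_k|KA^kx|^2$. As $t\to0$,

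$$P_{tK}[x]=t^2G(x)+O(t^3),\qquad (tK)^+x=-\tfrac12t^2B^{\mathrm T}\nabla G(Ax)+O(t^3).\tag{18}$$

Thus $e_{tK}=t^2\omega+O(t^3)$, and the terms of order $t^2$ in (12) and (17) are

$$\omega(x)-\omega(Ax)=\nu_0G(Ax),\qquad B^{\mathrm T}\nabla\omega(Ax)+G(Ax)\nabla_u\nu_1+\nu_0B^{\mathrm T}\nabla G(Ax)=0.$$

Take $K$ with a single nonzero row, and put $\rho=\omega+\tilde\nu_0G$. Then $\rho-\rho\circ A=\tilde\nu_0G$, and $B^{\mathrm T}\nabla\rho$ is $G$ times a polynomial vector independent of $K$. Lemma 3 with $p=1$ gives $\nu_0=0$. The two equations then give $\omega=0$ and $\nu_1=0$.

(3) *Show that only the stated quartic term can remain.*

We will use the following observation. If polynomials $a,b$ satisfy

$$a(x,Kx)+b(x,Kx)G(Ax)=0\quad\text{for all }K,x,\qquad\text{then }a=b=0.\tag{19}$$

Indeed, $x$ and $Ax$ are independent for a dense set of $x$. For these, $G(Ax)\geqslant|KAx|^2$ can be made arbitrarily large while $Kx$ keeps any prescribed value.

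Suppose that $(\ell,\nu)\ne0$, and let $j\geqslant3$ be least with $(\ell_j,\nu_{j-2})\ne0$. Then $e_{tK}=t^j\omega_K+O(t^{j+1})$, where

$$\omega_K(x)-\omega_K(Ax)=\ell_j(x,Kx)+\nu_{j-2}(x,Kx)G(Ax).\tag{20}$$

So $\omega_K$ is a form of degree $j$ in $K$, and $\omega_K=\omega_K\circ A$ on $\ker K$.

By (18), the last three terms of (17) are $O(t^{2j-4})$. When $j=3$ they are $O(t^4)$, because $\nu_1=0$. If $j\ne4$, it follows that $B^{\mathrm T}\nabla\omega_K\equiv0$. Lemma 1 gives $\omega_K=0$ for an open set of $K$, hence for all $K$. By (19) and (20), this contradicts the choice of $j$. Therefore $j=4$, and (17) gives

$$B^{\mathrm T}\nabla\omega_K(Ax)=-G(Ax)\,\nabla_u\nu_2\bigl(x,-\tfrac12B^{\mathrm T}\nabla G(Ax)\bigr).\tag{21}$$

The right side is unchanged when $K$ is replaced by $\Theta K$ with $\Theta$ orthogonal. Lemma 1, applied to $\omega_K-\omega_{\Theta K}$, shows in the same way that this difference vanishes. By (19) and (20), $\ell_4$ and $\nu_2$ are orthogonally invariant in $u$. Write

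$$\ell_4=a(x)|u|^4,\qquad \nu_2=2b(x)|u|^2.$$

Equation (21) becomes $B^{\mathrm T}\nabla\omega_K=\tilde b\,B^{\mathrm T}\nabla(G^2)$. Take $K$ with a single nonzero row $c$, and put $L=cx$ and $\rho=\omega_K-\tilde bG^2$. Since $G\circ A=G-L^2$,

$$\rho-\rho\circ A=(a-b)L^4+(b-\tilde b)G^2,\qquad B^{\mathrm T}\nabla\rho=-(B^{\mathrm T}\nabla\tilde b)G^2.$$

Lemma 3 with $p=2$ gives $a=b=\tilde b$. The nonzero form $b$ has degree $d-4$ and is invariant under $A$. Hence $d=4$ and $b$ is a constant $c_0$. There are then no further terms in $\ell$ or $\nu$, which settles the case $m<n$.

(4) *Show the same conclusion when $m=n$.*

Now $B$ is nonsingular, and $(x,y)$ are coordinates. The relation $u=K^+x$ is equivalent to $u=-B^{\mathrm T}Py$, that is, to $x=A^{-1}(y+BB^{\mathrm T}Py)$. Multiply (13) by $(B^{-1}y)^{\mathrm T}$ and use Euler's identity. The result is

$$e_K(y)=H(y,P_Ky)$$

for a form $H$ of degree $d$ that does not depend on $K$. For an arbitrary symmetric $P$, define

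$$Z=|u|^2+P[y]-P[x],\qquad \Phi=\ell+2y^{\mathrm T}Pf+H(y,Py)-H(x,Px).$$

We claim that $Z$ divides $\Phi$ as a polynomial in $(P,x,y)$. Let $P$ be small, with $P>0$ and $P-A^{\mathrm T}PA>0$. Completing the square gives $Z=R_P[u-K_Px]-E_P[x]$, where $R_P=I+B^{\mathrm T}PB$ and $E_P\geqslant P-A^{\mathrm T}PA>0$. Each real zero $(x,u)$ of $Z$ lies on the graph of a gain

$$K=K_P+R_P^{-1/2}\Theta E_P^{1/2}$$

with $\Theta$ orthogonal. This gain is small, hence stabilizing, and $Z$ vanishes on its graph, so $P_K=P$. By (12), $\Phi$ vanishes at every such zero. These zeros contain a smooth real hypersurface in the variables $(P,x,y)$. Moreover, $Z$ is irreducible, being affine in $P$ with the coprime coefficients $y_1^2-x_1^2$ and $y_2^2-x_2^2$. The claim follows.

Let $H_r$ be the part of $H$ of highest degree $r$ in its second argument, and suppose that $r\geqslant2$. Comparing highest degrees in $P$ shows that $H_r(x,Px)=H_r(y,Py)$ whenever $P[x]=P[y]$. Thus, for $P>0$,

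$$H_r(x,Px)=c(P)P[x]^{d/2}.$$

Two matrices that differ by rank one agree on a nonzero vector, since $n\geqslant2$, so they have the same $c(P)$. Rank one changes connect any two positive definite matrices through their sum. Hence $c(P)$ is a constant $c_0\neq0$, and $d=2r$.

Modulo $Z$, replace the term $c_0P[x]^r$ in $\Phi$ by $c_0(|u|^2+P[y])^r$. If $r\geqslant3$, the part of the resulting polynomial of highest possible degree in $P$ is

$$-c_0r|u|^2P[y]^{r-1}+H_{r-1}(y,Py)-H_{r-1}(x,Px).$$

It must be divisible by $P[y]-P[x]$. But it does not vanish at $y=x$, where $u=B^{-1}(I-A)x$. Therefore $r=2$ and $d=4$. In that case, subtract $c_0|u|^4$, $c_0|u|^2y$ and $c_0P[x]^2$ from $\ell$, $f$ and $H(x,Px)$, respectively. This changes $\Phi$ by a multiple of $Z$.

It remains to show that $\ell=0$ and $f=0$ when $H$ has degree at most one in its second argument. Since $H(x,0)=e_0(x)=0$, we have $H(x,Px)=x^{\mathrm T}P\xi(x)$ for a polynomial vector $\xi$. Also $\Phi=\mu Z$ for a polynomial $\mu(x,y)$. Thus

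$$\ell=\mu|u|^2,\qquad y^{\mathrm T}P\bigl(2f+\xi(y)-\mu y\bigr)=x^{\mathrm T}P\bigl(\xi(x)-\mu x\bigr).$$

Taking $P=cc^{\mathrm T}$ with $c\perp y$ gives $(\xi(x)-\mu x)\wedge y=0$ for independent $x,y$, and so identically. Setting $y=x$ shows that $\xi(x)$ is parallel to $x$. It follows that $\xi(x)=\mu x$, so $\mu$ depends on $x$ only. Since $\ell=O(|u|^3)$, we obtain $\mu=0$, and then $\ell=0$, $\xi=0$ and $f=0$. ∎

### 3.4 The classification theorem

**Theorem 2.** Let Assumption 1 hold, and let $\mathcal A$ be a full action network. The following statements are equivalent.

(i) $v^+\in\mathcal A$ for a set of admissible weights of positive Lebesgue measure.

(ii) $\mathcal A$ is closed.

(iii) For some $\kappa\in\mathbb R$, the problem is equivalent to the logarithmic regulator (4), by a transformation that takes $\mathcal A$ onto the family of linear laws $w=Kz$.

*Proof.* Theorem 1(i) shows that (iii) implies (ii). The admissible weights form a nonempty open set, so (ii) implies (i).

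Assume (i). By Lemma 2, we may suppose that the problem has the form (7), and that $\mathcal A$ is the closed family of linear laws. Choose $\kappa$ so that the coefficient of $u_1^4$ in $U$ is $-\kappa/2$, as it is in $U_\kappa$. We claim that $(F,U)=(F_\kappa,U_\kappa)$.

If not, analyticity gives a degree $d\geqslant3$ and forms $(\ell,f)\ne0$, of degrees $d$ and $d-1$, such that

$$U-U_\kappa=\ell+O(d+1),\qquad F-F_\kappa=f+O(d).$$

By (7), $\ell=O(|u|^3)$. Fix a stabilizing $K$, and put $y=A_*x+B_*u$. Subtracting the evaluation equations of $u=Kx$ in the two problems shows that the costs differ by $e_K+O(d+1)$, where $e_K$ solves (12). The Q functions therefore differ by

$$\ell+2y^{\mathrm T}P_Kf+e_K(y)+O(d+1).$$

In both problems the improved law is linear, so by (3) it is exactly $u=K^+x$. The $u$-gradient of this difference thus vanishes at $u=K^+x$, and its leading part is (13).

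Lemma 4, applied to $(A_*,B_*)$, gives $(\ell,f)=c_0(|u|^4,|u|^2y)$. The choice of $\kappa$ forces $c_0=0$, a contradiction. The claim is proven, and Theorem 1(iii) gives (iii). ∎

**Remark 1.** A fixed analytic output layer, such as a tanh saturation, is also covered, provided that it fixes the origin and is locally invertible in the input. One applies the theorem with the input of that layer as the control. Assumption 1 is unaffected by this change.

**Remark 2.** Nonsingularity and controllability cannot be dropped. For $F=u$ and $U=|x|^2+|u|^2$, every improved law is zero, so every linear space of laws is closed. For $F=(x_1/2+u,\ x_2/2)$ with the same utility, the span of $x_1,x_2,x_2^2$ is closed, because these three functions evolve linearly. Its dimension exceeds $mn$.

## 4 Neural network implementation

### 4.1 The action network

The action network of [4] has a fixed tanh hidden layer. Restricting its output weights by $v(0)=0$ gives a network in the sense of Definition 1. Theorem 2 has the following immediate consequence.

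**Corollary 1.** Let Assumption 1 hold and let $\mathcal A$ be full. Suppose that $\dim\mathcal A>mn$, or that the problem is not equivalent to a logarithmic regulator. Then, for almost every admissible choice of initial weights, the first improved law $v_1$ is not in $\mathcal A$.

In particular, adding an independent feature to a closed full network always destroys closure, even for an LQ problem. The corollary concerns exact representation. It does not say that the approximation error is large.

### 4.2 The critic network

For $\kappa\ne0$, a critic that is linear in its weights cannot be exact for (4), but a quadratic critic followed by the output function $\Lambda$ is exact. It can be trained by an adaptation of the LQ method of [2].

**Theorem 3.** Consider the logarithmic regulator (4) under Assumption 1.

(i) If $\kappa\neq0$, the Q functions of the laws $w=Kz$, with $K$ in any set of stabilizing gains of positive measure, span an infinite-dimensional space.

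(ii) Let $\kappa$ be known. Take $(n+m)(n+m+1)/2$ points $\zeta_j=(z_j,w_j)$ with $1+\kappa q(\zeta_j)>0$, on which no nonzero quadratic form vanishes simultaneously. Let $z_j'$ and $U_j$ be the observed successors and utilities. For every stabilizing $K$, the linear equations

$$H[\zeta_j]-\mathrm e^{\kappa U_j}H[(z_j',Kz_j')]=\Lambda^{-1}(U_j)\tag{22}$$

have a unique symmetric solution $H$. The Q function of $K$ is $\Lambda(H[(z,w)])$, and $K^+=-H_{ww}^{-1}H_{wz}$.

*Proof.* (i) Choose $(z,w)\neq0$ such that the rational function $s(K)=q(z,w)+P_K[Az+Bw]$ is not constant. It takes infinitely many positive values on the given set of gains. On the line $t(z,w)$, the Q functions are $\Lambda(s(K)t^2)$. For distinct values of $s$, these are linearly independent, by a Vandermonde argument on their Taylor coefficients.

(ii) We have $\mathrm e^{\kappa U_j/2}z_j'=Az_j+Bw_j$ and $\Lambda^{-1}(U_j)=q(\zeta_j)$. Hence (22) is equivalent to the identity

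$$H[(z,w)]-H[(y,Ky)]=q(z,w),\qquad y=Az+Bw.$$

The map $(z,w)\mapsto(y,Ky)$ is stable, so this identity has a unique solution. By (3), the solution is $q+P_K[y]$. Now apply Theorem 1(i). ∎

Thus one finite batch of transitions supports every iteration exactly, without knowledge of $A$, $B$ or $q$.

Part (i) also settles when both representation hypotheses of [4, Theorem 4] can hold. Under Assumption 1, suppose that a full action network represents $v_1$, and that a fixed linear critic represents $Q_0$, for a set of admissible initial weights of positive measure. Theorem 2 applies, and part (i) forces $\kappa=0$, since a potential changes the dimension of the span by at most one.

## 5 Examples

The two systems simulated in [4] are examined here analytically. Both have $U=|x|^2+u^2$ and satisfy Assumption 1.

### 5.1 Example 1

The spring-mass-damper system has

$$A=\begin{bmatrix}1&0.1\\-2&0.9\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$

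A closed full network must have dimension two. A 2–8–1 network with linearly independent hidden features has dimension at least seven after imposing $v(0)=0$. If it is full, it is therefore not closed, although the system is linear.

With the same matrices, the nonlinear problem

$$x_{k+1}=\frac{Ax_k+Bu_k}{\sqrt{1+|x_k|^2+u_k^2}},\qquad U=\log(1+|x|^2+u^2)$$

has exactly the same iterative gains as the linear one. Every iterate from a stabilizing linear law is globally stabilizing. By Theorem 3, six generic transitions determine all of them.

### 5.2 Example 2

The discretized torsional pendulum is

$$F(x,u)=\bigl(x_1+0.1x_2,\ \ -0.49\sin x_1+0.98x_2+0.1u\bigr).\tag{23}$$

**Corollary 2.** Problem (23) has no closed full action network.

*Proof.* Otherwise, it is equivalent to (5) for some $\kappa$. The first component of $F$ does not depend on $u$. Hence there is a nonconstant function $\eta$ such that $\eta\circ F_\kappa$ does not depend on $u$. The term of first order in $u$ gives $B_*^{\mathrm T}\nabla\eta\equiv0$. The term of second order then gives $\kappa\,x^{\mathrm T}\nabla\eta(x)\equiv0$. Therefore $\kappa=0$.

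Let $\theta_0,\theta_1,\theta_2$ be three consecutive values of $x_1$. They are coordinates for $(x,u)$, with

$$x_1=\theta_0,\qquad x_2=10(\theta_1-\theta_0),\qquad u=100\theta_2-198\theta_1+98\theta_0+4.9\sin\theta_0.$$

In the equivalent linear system, take a nonzero linear state function that annihilates the input vector. Its next value does not depend on the input, so in the original variables it has the form $h(x_1)$. By controllability, three consecutive values of this function are linear coordinates for the state and input of the linear system. Consequently,

$$U=\tilde q\bigl(h(\theta_0),h(\theta_1),h(\theta_2)\bigr)+g(\theta_0,\theta_1)-g(\theta_1,\theta_2)$$

for a quadratic form $\tilde q$. Differentiating in $\theta_0$ and $\theta_2$ gives

$$200\,(98+4.9\cos\theta_0)=c\,h'(\theta_0)h'(\theta_2)$$

for a constant $c$. The left side is nonzero and independent of $\theta_2$, so $h'$ is constant. Then $\cos\theta_0$ is constant, a contradiction. ∎

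## 6 Conclusion and future work

In this paper, full analytic action networks that are affine in their weights and closed under policy improvement have been classified near an equilibrium satisfying Assumption 1. Up to equivalence, they are the linear laws of the logarithmic regulators, and they have dimension $mn$. Closure therefore extends beyond LQ control, but by only one scalar parameter. In every other case, the first improvement step leaves the network for almost all admissible initial weights.

Three questions remain open here. The scalar case $n=1$ is not covered, since the proofs use two independent state directions. Networks with trainable hidden layers are not affine in their weights and need other methods. It would also be useful to know whether approximate closure, in the sense of [7], forces a problem to be close to a logarithmic regulator when the size of the network is bounded.
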